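# Spectra of Counting Conjunctive Queries: From Periodic Sets to First-Order Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum of a counting conjunctive query (CCQ) on a knowledge base is the set of counts it returns across all models. Manière and Przybyłko showed that, on $\mathcal{ALCIF}$ knowledge bases, the spectrum of a connected and individual-free CCQ has a finite representation with polynomial-time membership tests. They left open whether every spectrum has one. We show that the answer is negative for every ontology language: a fixed query has an NExpTime-complete spectrum on the empty knowledge base.

We then determine, for each of the fourteen description logics they studied, how many counting variables it takes to leave NP. With one, spectra are ultimately periodic. With two and no functionality, they are finite unions of value sets of certain quadratic forms, and this description is exact for $\mathcal{ALC}$ and $\mathcal{ALCI}$. With three, or with two and functionality, some spectrum lies outside NP.

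Finally, on $\mathcal{ALCF}$ knowledge bases, the sets that a spectrum can encode along the perfect powers are exactly the first-order spectra. It is undecidable whether such a spectrum has a gap, and whether it is ultimately periodic.

## 1 Introduction

A knowledge base (KB) describes many possible worlds, and a query that counts may return a different number in each. The usual response in ontology-mediated query answering is to report bounds that hold in every model (Kostylev and Reutter 2015; Calvanese et al. 2020; Bienvenu, Manière, and Thomazo 2020, 2022). Manière and Przybyłko (2025) proposed to report the whole set of possible counts instead, and called it the *spectrum* of the query. The difference is visible even without an ontology.

**Example 1.** Take the assertions $A(a),A(b),B(a),B(b)$ and count the pairs $(z_1,z_2)$ such that $A(z_1)\wedge B(z_2)$. The best bounds are $4$ and $\infty$. The spectrum consists of $\infty$ and the composite numbers.

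A spectrum can serve as an answer only if it can be written down. Manière and Przybyłko call a representation *effective* if it is finite, does not depend on the ontology language, and supports membership tests in polynomial time. They give one for connected, individual-free CCQs on $\mathcal{ALCIF}$ KBs, whose spectra are closed under addition, and then study atomic queries in depth.

They leave open whether all spectra can be represented effectively. The missing queries are common ones: any query with an answer variable, such as a count per person, contains an individual once that variable is instantiated.

**Contributions.** We answer the question negatively. There is a CCQ without existential variables whose spectrum on the empty KB is NExpTime-complete (Theorem 6). It can be chosen individual-free, or connected with a single individual, so neither hypothesis above can be dropped. The conclusion needs no complexity-theoretic assumption.

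We next show where this behaviour starts. Table 1 covers all fourteen logics considered by Manière and Przybyłko. Its positive entries allow individuals and disconnected queries.

| Counting variables | One | Two | Three |
|---|---|---|---|
| Logics without functionality | ultimately periodic (Thm. 1) | finite unions of quadratic value sets, in NP (Thm. 2) | some spectrum outside NP (Thm. 8) |
| Logics with functionality | ultimately periodic (Thm. 1) | some spectrum outside NP (Thm. 8) | some spectrum outside NP (Thm. 8) |

*Table 1: Spectra of CCQs, by number of counting variables.*

Last, we relate these spectra to the classical notion they are named after. A set $X\subseteq\{2,3,\dots\}$ is the spectrum of a first-order sentence iff, for some $c\ge3$, deleting the numbers $n^c$ with $n\ge 2$ and $n\notin X$ from $[\![5,\infty]\!]$ leaves the spectrum of a CCQ on an $\mathcal{ALCF}$ KB (Theorem 11). Two counting variables suffice. The construction also shows that one cannot decide whether the tightest bounds describe such a spectrum exactly (Corollary 14).

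**Related work.** First-order spectra were characterized by Jones and Selman (1974); see Durand et al. (2012) for a survey. Those of two-variable logic with counting are ultimately periodic (Kopczyński and Tan 2015).

The closest result to Theorem 6 concerns homomorphism reconstruction (Böker et al. 2024): given a list of graphs and a number for each, is there a graph with these homomorphism counts? Gervens et al. (2026) prove this NExpTime-complete when the list is part of the input. Theorem 6 needs only one number and one fixed pattern, over a signature with several unary and binary relations. The use of counts to evaluate polynomials goes back to Ioannidis and Ramakrishnan (1995). Other borrowed techniques are credited where they occur.

## 2 Preliminaries

We write $\mathbb N^\infty=\mathbb N\cup\{\infty\}$ and $[\![m,\infty]\!]=\{m,m+1,\dots,\infty\}$. A set $V\subseteq\mathbb N^\infty$ is *ultimately periodic* if, for some $\Delta\ge1$, we have $n\in V\Leftrightarrow n+\Delta\in V$ for all large $n\in\mathbb N$. A *gap* of $V$ is a number outside $V$ that lies between two finite members of $V$.

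The complexity of $V$ is that of $V\cap\mathbb N$, written in binary. NE is nondeterministic time $2^{O(\ell)}$ on inputs of length $\ell$. We use two classical results.

- A set of positive integers is the set of sizes of the finite models of a first-order sentence iff it is in NE (Jones and Selman 1974).
- $\mathrm{NP}\ne\mathrm{NExpTime}$ and $\mathrm{NTime}(2^{\ell^2})\not\subseteq\mathrm{NE}$, by the nondeterministic time hierarchy (Seiferas, Fischer, and Meyer 1978).

### 2.1 Description logics

An $\mathcal{ALCIF}$ KB $\mathcal K=(\mathcal T,\mathcal A)$ consists of an ABox $\mathcal A$ of assertions $A(a)$ and $r(a,b)$, and a TBox $\mathcal T$ of inclusions $C\sqsubseteq D$ and functionality restrictions $C\sqsubseteq{\le}1\,r.D$. Here $C,D$ are $\mathcal{ALCI}$ concepts, and roles in the TBox may be inverse. The semantics is standard (Baader et al. 2017). Individuals occurring in the KB or the query denote themselves.

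The *logics without functionality* are DL-Lite$_{\rm core}$, $\mathcal{EL}$, $\mathcal{EL}_\bot$, $\mathcal{ELI}$, $\mathcal{ELI}_\bot$, $\mathcal{ALC}$ and $\mathcal{ALCI}$. All are fragments of $\mathcal{ALCI}$.

The *logics with functionality* are their seven counterparts DL-Lite$_{\mathcal F}$, $\mathcal{ELF},\dots,\mathcal{ALCIF}$. All are fragments of $\mathcal{ALCIF}$, and all can declare a role name *functional* by $\top\sqsubseteq{\le}1\,r.\top$.

### 2.2 Spectra of counting queries

A CCQ $q$ is a conjunction of concept and role atoms over individuals, existential variables and counting variables. A *match* in an interpretation $\mathcal I$ is an assignment that satisfies all atoms. Let $q(\mathcal I)$ be the set of restrictions of matches to the counting variables, and $\#q^{\mathcal I}\in\mathbb N^\infty$ its size. The spectrum is
$$\mathsf{Sp}_{\mathcal K}(q)=\{\#q^{\mathcal I}\mid \mathcal I\models\mathcal K\}.$$

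We display counting variables as free variables. A CCQ is *full* if it has no existential variable. It is *connected* if its Gaifman graph, individuals included, is connected. Conjoining queries with disjoint variables multiplies their counts, with $0\cdot\infty=0$.

The *type* of an element is the set of concepts it satisfies among the subconcepts occurring in $\mathcal K$ or $q$.

## 3 Spectra with few counting variables

### 3.1 One counting variable

**Theorem 1.** *The spectrum of a CCQ with one counting variable on an $\mathcal{ALCIF}$ KB is ultimately periodic. In particular, it has an effective representation.*

Disjoint unions do not suffice here, since a query with individuals may not see the second model. We instead attach one model to another along a bounded interface.

*Proof.* Let $q$ have $\ell$ variables, and let $z$ be the counting one. In each model, choose for every element a witness for each existential restriction in its type. Say that $v$ is *tied to* $u$ if $v$ is such a witness for $u$, or if some restriction $C\sqsubseteq{\le}1\,r.D$ of $\mathcal T$ has $u\in C$, $v\in D$ and $(u,v)\in r$. At most $|\mathcal T|$ elements are tied to $u$.

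Let $H_0$ be the set of individuals of $\mathcal K$ and $q$. Let $H_{j+1}$ consist of $H_j$ and all elements tied to its members. Then $|H_\ell|\le B$ for a constant $B$.

A *cut* is a pair $(\mathcal I,j)$, where $\mathcal I$ is a model with finite count and $j\le \ell$, such that some match avoids $H_{j+1}\setminus H_j$ and sends $z$ outside $H_j$. Every model with a finite count above $B$ has a cut. Indeed, some match sends $z$ outside $H_\ell$, and it misses one of the $\ell+1$ disjoint layers $H_{j+1}\setminus H_j$.

Call cuts $(\mathcal I,j)$ and $(\mathcal J,k)$ *equivalent* if some bijection between $H_j^{\mathcal I}$ and $H_k^{\mathcal J}$

- fixes the individuals and preserves types, and
- preserves, in both directions, the truth of all conjunctive queries over the signature of $q$ with at most $\ell$ existential variables and with parameters from these sets.

There are finitely many classes. Fix a representative of each, and let $b$ bound their counts.

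Let $(\mathcal I,j)$ be a cut with count $n$ and let $(\mathcal J,k)$ be its representative. Identify $H_j^{\mathcal I}$ with $H_k^{\mathcal J}$ and call this set $H$. Form $\mathcal I_t$ by adding to $\mathcal I$ a total of $t$ disjoint anonymous copies of $\mathcal J$. In each copy, take every role edge between some $h\in H$ and an element outside $H_{k+1}^{\mathcal J}$, and move its endpoint from the copy of $h$ to the element $h$ of $\mathcal I$.

A copy of $h$ loses only neighbours that are not tied to it. The element $h$ of $\mathcal I$ gains only neighbours that look like untied neighbours of $h$ in $\mathcal J$, so no functionality restriction counts them. Every other element keeps its neighbours, up to a bijection preserving types and roles. By induction on concepts, all types are preserved, and $\mathcal I_t\models\mathcal K$.

The only edges between $\mathcal I$ and the copies end in $H$. This gives four facts.

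1. *The counted elements inside $\mathcal I$ are unchanged.* The part of a match that lies in the copies is a query with parameters from $H$ that holds in $\mathcal J$. By equivalence it can be rematched inside $\mathcal I$.
2. *Each copy has at most $b$ counted elements.* Symmetrically, the part of a match that lies in $\mathcal I$ can be rematched inside $\mathcal J$.
3. *Each copy has the same number $\delta$ of counted elements, for all $t\ge1$.* Folding the copies together is a homomorphism $\mathcal I_t\to\mathcal I_1$, and $\mathcal I_1$ embeds in $\mathcal I_t$ through any copy.
4. *$\delta\ge1$.* Take the match that makes $(\mathcal J,k)$ a cut. Place its part in $H$ inside $\mathcal I$, and the rest inside a copy.

Hence $n+t\delta\in\mathsf{Sp}_{\mathcal K}(q)$ for all $t$, where $1\le\delta\le b$. Above $B$, the spectrum is therefore closed under adding $b!$, so it is ultimately periodic. ∎

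### 3.2 Two counting variables without functionality

A *digraph* is a finite set $R$ of ordered pairs, loops allowed. Its vertices are the elements occurring in these pairs. Define
$$Q_R(t)=\sum_{(u,v)\in R}t_ut_v,\qquad \mathsf{Val}(R)=\{Q_R(t)\mid t_u\in[\![1,\infty]\!]\text{ for all vertices }u\}.$$
For instance, one loop gives the positive squares, two loops give the sums of two positive squares, and $\mathsf{Val}(\emptyset)=\{0\}$. Every $\mathsf{Val}(R)$ is in NP.

**Theorem 2.** *A subset of $\mathbb N^\infty$ is the spectrum of a CCQ with two counting variables on an $\mathcal{ALCI}$ (resp. $\mathcal{ALC}$) KB iff it is a finite union of sets $\mathsf{Val}(R)$.*

The difficulty is the finiteness of the union. Let $M$ be the sum of the adjacency matrix of $R$ and its transpose, so its entries lie in $\{0,1,2\}$. The *rank* of $R$ is that of $M$. We show that large rank forces periodic behaviour, with a period independent of $R$.

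**Lemma 3.** *Let $\Omega=64!$. There is a constant $\rho$ such that, for every digraph $R$ of rank at least $\rho$, the set $\mathsf{Val}(R)$ contains all sufficiently large $N\equiv|R|\pmod\Omega$.*

*Proof.* Write $Q=Q_R$ and $\langle x,y\rangle=x^{\top}My$, so that $Q(x+y)=Q(x)+Q(y)+\langle x,y\rangle$. Let $\mathbf 1$ be the all-ones vector. Choose $k$ with $\binom k2>2\Omega(896k+1)$, and put $m=224k$ and $\rho=2\cdot3^{4m}+1$.

*Step 1: there are $m$ pairwise orthogonal integer vectors $w$ with $\|w\|_1\le4$ and $Q(w)\ne0$.* Suppose fewer have been found, and let $U$ be the union of their supports. Group the vertices by their row of $M$ restricted to $U$. This gives at most $3^{4m}$ groups.

The differences of two unit vectors from one group are orthogonal to all vectors found so far. They span a subspace of codimension at most $3^{4m}$. If $\langle\cdot,\cdot\rangle$ vanished on this subspace, $M$ would have rank at most $2\cdot3^{4m}$. So $\langle d,d'\rangle\neq0$ for two such differences. Then $Q$ is nonzero on one of $d$, $d'$ and $d+d'$, which is our next vector.

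*Step 2: removing linear terms.* Since $0<|Q(w)|\le16$, we can keep $7k$ of these vectors with a common value $Q(w)=\delta$. Let $g$ be the sum of their coordinatewise absolute values. Then $\|g\|_1\le28k$ and $Q(g)\ge|\delta|>0$.

Split the kept vectors into seven groups of size $k$. For two of them we have $|\langle g,w+w'\rangle|\le448k$. By the choice of $k$, each group contains two distinct pairs whose sums agree on $\langle g,\cdot\rangle$ and, modulo $2\Omega$, on $\langle\mathbf 1,\cdot\rangle$. The difference $v$ of these two sums has $Q(v)\in\{2\delta,4\delta\}$.

Four of the seven groups give the same value $\Delta$, which divides $\Omega$. We thus have pairwise orthogonal vectors $v_1,\dots,v_4$, supported inside the support of $g$, and integers $b_i$ such that
$$Q(v_i)=\Delta,\qquad\langle g,v_i\rangle=0,\qquad\langle\mathbf 1,v_i\rangle=2\Delta b_i.$$

*Step 3: four squares.* For integers $s,x_1,\dots,x_4$, let $t=\mathbf 1+sg+\sum_i(x_i-b_i)v_i$. Then
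$$Q(t)=P(s)+\Delta\sum_ix_i^2,\qquad\text{where } P(s)=Q(\mathbf 1+sg)-\Delta\sum_ib_i^2 .$$
The polynomial $P$ is quadratic with positive leading coefficient, and $P(s)\equiv|R|\pmod\Delta$ whenever $\Delta\mid s$.

Given a large $N\equiv|R|\pmod\Omega$, choose a positive multiple $s$ of $\Delta$ that makes the integer $(N-P(s))/\Delta$ nonnegative and minimal. This integer is $O(s)$, and $s\to\infty$ with $N$. By Lagrange's theorem it equals $\sum_i x_i^2$ with $x_i=O(\sqrt s)$. For large $N$, all coordinates of $t$ are therefore positive, and $Q(t)=N$. ∎

*Proof of Theorem 2.* **Only if.** Let $\mathcal K$ be an $\mathcal{ALCI}$ KB, and let $\mathcal C$ be the class of finite relations $q(\mathcal I)$ with $\mathcal I\models\mathcal K$.

Replace each element $u$ of a model by $t_u\ge1$ copies, one of them $u$ itself, and pull all concepts and roles back along the projection. The result is a model whose counted pairs are exactly the preimages of the old ones. Hence $|R|\in\mathsf{Val}(R)\subseteq\mathsf{Sp}_{\mathcal K}(q)$ for all $R\in\mathcal C$. It remains to cover the numbers $|R|$ by finitely many of these sets.

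Among the members of rank at least $\rho$, pick one for each residue of $|R|$ modulo $\Omega$ that occurs. By Lemma 3, they cover all but finitely many sizes of such members. Add one member for each exception.

If $R$ has rank below $\rho$, then $M$ has at most $3^\rho$ distinct rows. Group the vertices with equal rows. The value $Q_R(t)$ depends only on the sum of $t$ over each group, and this sum takes every value from the size of the group upwards. So $\mathsf{Val}(R)$ is determined by one of finitely many reduced matrices and by the vector of group sizes, and it shrinks as that vector grows. By Dickson's lemma, finitely many members cover all those of small rank.

Finally, suppose $\infty$ is in the spectrum. The finite model property of $\mathcal{ALCI}$ then gives a finite positive count. So some chosen $R$ is nonempty, and $\infty\in\mathsf{Val}(R)$.

**If.** Let $R_1,\dots,R_m$ have disjoint vertex sets $V_1,\dots,V_m$. We use pairwise disjoint concepts $A_u$, one for each vertex, and an individual $c_\varepsilon$ for each edge. Let
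$$\mathrm{base}(z)=p(a,z)\wedge\bigwedge_\varepsilon\exists w\,\big(\mathsf{own}(z,w)\wedge\mathsf{idx}(w,c_\varepsilon)\big),$$
$$q(z_1,z_2)=\exists y\,w_1w_2\ \mathsf{Edge}(y)\wedge\bigwedge_{j=1,2}\big(\mathrm{base}(z_j)\wedge\mathsf{own}(z_j,w_j)\wedge L_j(w_j)\wedge\mathsf{idx}(w_j,y)\big).$$

The ABox asserts $\mathsf{Edge}(c_\varepsilon)$ and $E_\varepsilon(c_\varepsilon)$ for each edge. For each vertex $u$, it asserts $B_u(b_u)$ and a match of $\mathrm{base}(b_u)$ on fresh individuals. Besides disjointness, the $\mathcal{ALC}$ TBox contains:

- $\top\sqsubseteq\bigsqcup_iM_i$ and $\mathsf{Edge}\sqsubseteq\bigsqcup_\varepsilon E_\varepsilon$;
- $M_i\sqsubseteq\forall p.(\neg B_u\sqcup A_u)$ for $u\in V_i$, and $M_i\sqsubseteq\forall p.\neg A_u$ for $u\notin V_i$;
- for $\varepsilon=(u_1,u_2)$ and $j=1,2$, the axioms $A_{u_j}\sqsubseteq\forall\mathsf{own}.(L_j\sqcup\neg\exists\mathsf{idx}.E_\varepsilon)$ and $\exists\mathsf{own}.(L_j\sqcap\exists\mathsf{idx}.E_\varepsilon)\sqsubseteq A_{u_j}$.

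In every model, a pair is counted iff both its members satisfy $\mathrm{base}$ and it lies in $A_u\times A_v$ for some edge $\varepsilon=(u,v)$. For the "if" direction, take $y=c_\varepsilon$.

The individual $a$ lies in some $M_i$. The count is then $Q_{R_i}(t)$, where $t_u\ge1$ is the number of base elements in $A_u$. Every $i$ and $t$ can be realized by giving each base element one private $\mathsf{own}$-successor per edge. ∎

## 4 Encoding computations in queries

All our lower bounds start from one encoding. We first describe computations by unary functions, and then describe unary functions by conjunctive queries.

### 4.1 Unary algebras

Consider signatures of unary function symbols and constants, among them $0$ and $1$. In an *algebra*, constants denote distinct elements. In a *partial algebra*, functions may moreover be undefined.

A *positive formula* is built with $\wedge$ and $\vee$ from equations that contain at most one variable each. An equation holds when both sides are defined and equal. For a positive $\theta(x)$ with constants $0$ and $1$, let $\mathrm{spec}(\theta)$ be the set of sizes of the finite algebras satisfying $\forall x\,\theta$.

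A set $Y\subseteq\{2,3,\dots\}$ is *light* if a one-tape nondeterministic Turing machine accepts it in at most $Cn^{1/3}$ steps on the binary input $n$. The next lemma is a weak form of a theorem of Grandjean (1990). We prove it because we need the formula to be positive.

**Lemma 4.** *Every light set is $\mathrm{spec}(\theta)$ for a positive $\theta(x)$, which can be computed from the machine and $C$.*

*Proof.* A *predicate* is a function symbol $P$ subject to $P(x)=0\vee P(x)=1$. Both $P(t)$ and $\neg P(t)$ are then equations. A *parameter* is $0$ or a term $f(0)$ with $f$ fresh. For a parameter $c$, we express $t\ne c$ as $\neg P_c(t)$, where $P_c$ is subject to $P_c(c)$ and $P_c(x)\to x=c$. All conditions below are thus positive.

*The order.* Take a parameter $\mathit{last}$, functions $s,s',h$ and a predicate $\mathit{Odd}$. Require $s(\mathit{last})=\mathit{last}$, $\neg\mathit{Odd}(0)$, $h(0)=0$ and $h(x)\ne\mathit{last}$. For $x\ne\mathit{last}$, require
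$$s'(s(x))=x,\qquad s(x)\ne0,\qquad \mathit{Odd}(s(x))\leftrightarrow\neg\mathit{Odd}(x),$$
and that $h(s(x))$ equals $s(h(x))$ if $\mathit{Odd}(x)$, and $h(x)$ otherwise.

In a finite algebra, $s$ is then a bijection from the elements other than $\mathit{last}$ to those other than $0$. Its graph is a path from $0$ to $\mathit{last}$, possibly together with disjoint cycles. A shortest such cycle has even length $2k$, and its elements satisfy $s^k(h(x))=h(x)$. As $h(x)\ne\mathit{last}$, this yields a shorter cycle. So there is none. The domain is therefore $\{0,\dots,n-1\}$, with successor $s$ and with $h(x)=\lfloor x/2\rfloor$.

*The input.* Require $b(0)=\mathit{last}$, and $b(s(x))=h(b(x))$ for $x\neq \mathit{last}$. The $x$-th binary digit of $n-1$ is $\mathit{Odd}(b(x))$, and the digits end where $b(x)=0$. We let the machine start by adding one to its input.

*The run.* Write a run as a sequence of configurations of a common length $w$, each starting with a separator, with the accepting configuration repeated forever. As in the Cook–Levin theorem, its steps are correct iff all windows formed by the positions $x,x+1,x+2$ and $x+w,x+w+1,x+w+2$ are legal.

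Let predicates assign one symbol to each element, and let $w\ne0$ be a parameter. The conditions $\mathit{up}(0)=w$ and $\mathit{up}(s(x))=s(\mathit{up}(x))$ give $\mathit{up}(x)=\min(x+w,n-1)$. A predicate that holds at $0$ and changes value exactly on entering $w$ marks the first configuration. We require that

- the first configuration is initial and contains the whole input, and position $w$ carries a separator;
- the window at $x$ is legal whenever $\mathit{up}(s(s(x)))\ne\mathit{last}$;
- a parameter $v$ with $\mathit{up}(\mathit{up}(v))\ne\mathit{last}$ carries an accepting state.

A model of size $n$ contains an accepting run on $n$. Conversely, an accepting run needs $O(n^{2/3})$ positions, so it fits once $n$ exceeds a computable bound.

It remains to add finitely many small sizes. A single size $k$ is described by $k$ distinct parameters that exhaust the domain. A union is described by $(c=0\wedge\theta)\vee(c=1\wedge\theta')$, for a fresh parameter $c$. ∎

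### 4.2 Ports and tables

Let $\Sigma$ consist of the function symbols, the constants and a symbol $\mathrm{id}$. Each $i\in\Sigma$ denotes a unary function, with constants read as constant functions. Every term is then a word over $\Sigma$, applied to a variable from left to right. By prefixing $\mathrm{id}$, we give all words in a formula the same length $d\ge2$.

We use the members of $\Sigma$ as individuals and put
$$\mathrm{app}(i,x,y)=\exists p\ \mathsf{own}(x,p)\wedge\mathsf{idx}(p,i)\wedge\mathsf{val}(p,y).$$
The *standard encoding* of a partial algebra has one *port* $p$ for each element $x$ and each $i\in\Sigma$. It satisfies $\mathsf{own}(x,p)$, $\mathsf{idx}(p,i)$ and, if $i(x)$ is defined, $\mathsf{val}(p,i(x))$.

For a $d$-tuple $\bar s$, let $\mathrm{app}(\bar s,x,y)$ be the chain of $d$ such steps from $x$ to $y$. For a unary query $D$, the variant $\mathrm{app}_D$ also requires $D$ of every element reached.

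The first argument of $\mathrm{app}$ may be a variable. This lets us store a disjunction in the data, a familiar device (see Gottlob and Papadimitriou 2003). A *table* $T$ is a finite set of equally long tuples of individuals. Its ABox $\mathcal A_T$ has one fresh individual $\tau$ per tuple $(a_1,a_2,\dots)$, with assertions $\mathsf{row}(0,\tau)$ and $\mathsf{col}_j(\tau,a_j)$. It is read by the query
$$T(\bar y)=\exists v\ \mathsf{row}(0,v)\wedge\bigwedge_j\mathsf{col}_j(v,y_j).$$
The table is *exact* in $\mathcal I$ if this query returns precisely the tuples of $T$.

Put a positive $\theta(\bar z)$ in disjunctive normal form. Pad it with trivial equations so that all disjuncts have $m$ equations, the $j$-th always in the same variable $z_{(j)}$. Each disjunct is now a tuple of $2m$ words, and these tuples form a table $T_\theta$. Define
$$\hat\theta_D(\bar z)=\bigwedge_{z\in\bar z}D(z)\wedge T_\theta(\bar s_1,\bar t_1,\dots,\bar s_m,\bar t_m)\wedge\bigwedge_{j\le m}\big(\mathrm{app}_D(\bar s_j,z_{(j)},y_j)\wedge\mathrm{app}_D(\bar t_j,z_{(j)},y_j)\big),$$
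where all variables outside $\bar z$ are existential. The following is immediate.

**Observation 5.** *Suppose that $T_\theta$ is exact in $\mathcal I$, and that the relations $\mathrm{app}(i,\cdot,\cdot)$ for $i\in\Sigma$, restricted to $D(\mathcal I)$, are the functions of a partial algebra on $D(\mathcal I)$. Then $\hat\theta_D(\mathcal I)$ is the set of tuples that satisfy $\theta$ in this algebra.*

## 5 Spectra with no effective representation

### 5.1 The empty knowledge base

**Theorem 6.** *There is a full, individual-free CCQ whose spectrum on the empty KB is NExpTime-complete. The same holds for a full, connected CCQ with one individual. These spectra have no effective representation.*

The proof describes an algebra by finitely many counts, and then packs these counts into one number.

**Lemma 7.** *For every light $Y$, there are a full, individual-free CCQ $q$ and integers $\kappa,E\ge1$ such that, for all squarefree $n\ge2$, we have $n\in Y$ iff $\kappa n^E\in\mathsf{Sp}_{(\emptyset,\emptyset)}(q)$.*

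*Proof.* Let $Y=\mathrm{spec}(\theta)$, and let $T_\theta$ have $\gamma$ rows. Let $a_1,\dots,a_k$ list $\Sigma$ and the row individuals, and let $D$ be a concept name. We give a list of *tests*, each consisting of a full query and a target count.

1. For each $j$, the query $N_j(z)$ has target $1$. In the remaining tests, $a_j$ abbreviates a counting variable with the atom $N_j$, so no individual actually occurs.
2. For each $j$, the query $\mathsf{deg}(a_j,z)$ has target $j$. This makes the $a_j$ distinct.
3. Each assertion of $\mathcal A_{T_\theta}$ has target $1$. The queries $\mathsf{row}(z,z')$ and $\mathsf{col}_j(z,z')$ have target $\gamma$. This makes the table exact.
4. The query $D(x)$ has target $n$.
5. For each query $\psi(x,\bar y)$ listed below, both $D(x)\wedge\psi(x,\bar y)$ and $D(x)\wedge\psi(x,\bar y)\wedge\psi(x,\bar y')$ have target $n$.

The queries $\psi$ are the following, with all variables made counting variables:

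- $\mathrm{app}(i,x,y)\wedge D(y)$, for $i\in\Sigma$;
- $\mathrm{app}(\mathrm{id},x,x)$;
- $\mathrm{app}(c,x,c)\wedge D(c)$, for $c\in\{0,1\}$;
- $\hat\theta_D(x)\wedge\mathsf{tag}(x,v)$, where $v$ is the row variable of $\hat\theta_D$.

If $d_x$ is the number of $\bar y$ with $\psi(x,\bar y)$, then tests 4 and 5 give $\sum_{x\in D}(d_x-1)^2=0$. This second-moment argument is also used by Gervens et al. (2026). Hence an interpretation passing all tests carries an algebra on $D$. It satisfies $\forall x\,\theta$ by Observation 5, so $n\in Y$.

Conversely, let $n\in Y$ and take the standard encoding of a model of size $n$. Tag each element with exactly one row that it satisfies, and interpret the remaining symbols as tests 1–4 prescribe. All tests are passed.

Let $\psi_1,\dots,\psi_m$ be the test queries and $n_1,\dots,n_m$ their targets. Each target is $n$ or a constant. So there is a constant $h\ge1$ such that, for squarefree $n$, no prime has exponent above $h$ in $n_1\cdots n_m$. Put $B=h+1$ and $e_i=B^{m+1}+B^i$. Let $q$ be the conjunction, on disjoint variables, of $e_i$ copies of each $\psi_i$. Write $\prod_in_i^{e_i}=\kappa n^E$.

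If all tests are passed, the count of $q$ is $\kappa n^E$. Suppose conversely that $\#q^{\mathcal I}=\kappa n^E$. Then each $x_i=\#\psi_i^{\mathcal I}$ is a positive integer. Fix a prime, and let $\mu_i$ and $\nu_i$ be its exponents in $x_i$ and $n_i$. We have
$$\sum_i\mu_ie_i=\sum_i\nu_ie_i\le h(B^{m+1}+B^m)<(h+1)B^{m+1},$$
so $\sum_i\mu_i\le h$. Both $\mu_i$ and $\nu_i$ are therefore the digit of $B^i$ in the base-$B$ expansion of this sum. Thus $x_i=n_i$ for all $i$, and all tests are passed. ∎

*Proof of Theorem 6.* By padding, there is an NExpTime-complete $L\subseteq\{0,1\}^+$ in $\mathrm{NTime}(2^\ell)$. For a word $w$ of length $\ell$, put $n_w=\prod_{j=1}^{\ell}p_{2j+w_j}$, where $p_i$ is the $i$-th prime. This number is squarefree and computable in polynomial time, and $w$ can be recovered from it in polynomial time. Since $n_w\ge\ell!$, the set $\{n_w\mid w\in L\}$ is light. By Lemma 7, the map $w\mapsto\kappa n_w^E$ reduces $L$ to the spectrum of some $q$.

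For the upper bound, an interpretation with $N\ge1$ matches can be restricted to the at most $N|q|$ elements they use. So the spectrum is in NE.

For the connected variant, add an atom $f(a,z)$ for every variable $z$, with $f$ and $a$ fresh. The new query evaluates $q$ on the $f$-successors of $a$, so it has the same spectrum.

An effective representation would place this spectrum in P, which is impossible. ∎

### 5.2 Limiting the number of counting variables

The query of Theorem 6 has many counting variables. We now show that one more than Section 3 allows is enough to leave NP.

**Theorem 8.** *In each of the following settings, some spectrum is not in NP:*

1. *two counting variables, and a TBox that only declares role names functional;*
2. *three counting variables, and the empty TBox.*

Together with Theorems 1 and 2, this gives the classification.

**Corollary 9.** *Let $\mathcal L$ be one of the logics of Section 2.1. All CCQs with at most $k$ counting variables have spectra in NP on all $\mathcal L$ KBs iff $k\le1$, or $k=2$ and $\mathcal L$ is without functionality.*

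Both parts of Theorem 8 multiply two counts. Say that $(\mathcal K,g,e,\alpha)$ *detects* $Y$ if $g$ and $e$ are CCQs, $\alpha\ge1$ is an integer, and

- every model of $\mathcal K$ has $\#e\ge\alpha\cdot\#g$;
- for $2\le n<\infty$, some model has $(\#g,\#e)=(n,\alpha n)$ iff $n\in Y$.

**Lemma 10.** *There is a light $Y$ with the following property. If $(\mathcal K,g,e,\alpha)$ detects $Y$, then the ABox of $\mathcal K$ can be extended so that the spectrum of $g\wedge e$, taken on disjoint variables, is not in NP.*

*Proof.* Take a set $L$ of positive integers in $\mathrm{NTime}(2^{\ell^2})\setminus\mathrm{NE}$. The set $Y=\{n\mid\lfloor\log_2n\rfloor\in L\}$ is light. By Bertrand's postulate, $k\in L$ iff $Y$ contains a prime in $[2^k,2^{k+1})$. Hence the set of primes in $Y$ is not in NP.

Consider the extensions of the ABox that assert $\alpha+1$ matches of $g$ with distinct counted tuples. Up to renaming fresh individuals, there are finitely many. We claim that a prime $p>\alpha$ is in $Y$ iff $\alpha p^2$ is in the spectrum of $g\wedge e$ for one of them.

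If $p\in Y$, take a model with counts $(p,\alpha p)$ and name the elements of $\alpha+1$ such matches. Conversely, suppose $\#g\cdot\#e=\alpha p^2$ and $\#g>\alpha$. From $\#e\ge\alpha\cdot\#g$ we get $\#g\le p$. As $\#g$ divides $\alpha p^2$ but not $\alpha$, it is a multiple of $p$. So the counts are $(p,\alpha p)$, and $p\in Y$.

Since primality is in NP, one of these finitely many spectra is not. ∎

*Proof of Theorem 8.* Let $Y=\mathrm{spec}(\theta)$ be the set of Lemma 10. In both parts, the terms $y_{\mathrm{id}},y_0,y_1$ stand for $z,0,1$. The other $y_i$ with $i\in\Sigma$ are existential variables. We write $G=g(\mathcal I)$.

**Part 1.** Add unused function symbols until $\alpha=|\Sigma|$ is at least the number of rows of $T_\theta$. We change the encoding in two ways.

- In $\mathrm{app}$, the atom $\mathsf{own}(x,p)$ becomes $\mathsf{Port}(p)\wedge\mathsf{of}(p,x)$.
- The table is stored on the ports of $0$. The ABox has individuals $\tau_i$ for $i\in\Sigma$, with $\mathsf{Port}(\tau_i)$, $\mathsf{of}(\tau_i,0)$ and $\mathsf{idx}(\tau_i,i)$. Their columns list the rows of $T_\theta$, with repetitions. The atom $\mathsf{row}(0,v)$ becomes $\mathsf{Port}(v)\wedge\mathsf{of}(v,0)$.

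The TBox declares $\mathsf{of}$, $\mathsf{idx}$, $\mathsf{val}$ and all $\mathsf{col}_j$ functional. Put $D(x)=\exists p\ \mathsf{Port}(p)\wedge\mathsf{of}(p,x)$ and
$$g(z)=\hat\theta_D(z)\wedge\bigwedge_{i\in\Sigma}\big(\mathrm{app}(i,z,y_i)\wedge D(y_i)\big),\qquad e(z')=\mathsf{Port}(z').$$

Distinct pairs in $G\times\Sigma$ need distinct ports, so $\#e\ge\alpha|G|$. Suppose equality holds with $G$ finite. Then there are no other ports, so $D(\mathcal I)=G$, and each pair in $G\times\Sigma$ has exactly one port. Its unique value lies in $G$.

In particular, $0$ has exactly $\alpha$ ports. These are the $\tau_i$, so the table is exact. By Observation 5, $G$ is a model of $\forall x\,\theta$, and $|G|\in Y$. Conversely, the standard encoding of a model of size $n$, changed as above, gives the counts $(n,\alpha n)$.

**Part 2.** Without functionality, we enforce equations by making every failure produce an extra pair. Let $\Gamma$ contain a fresh individual for each disjunct of $\theta$, put $\alpha=|\Gamma|+1$, and let $\star$ be one more individual. Let $T$ be the table with the rows

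- $(\tau,\bar s,\bar t)$, for each equation $\bar s=\bar t$ of a disjunct $\tau$;
- $(\star,\ \mathrm{id}^d,\ \mathrm{id}^d)$;
- $(\star,\ \mathrm{id}^d,\ \mathrm{id}^{d-2}\,0\,\star)$.

Define
$$e(z_1,z_2)=\exists x\,w\,\bar s\,\bar t\ \ T(w,\bar s,\bar t)\wedge\mathsf{tag}(x,w)\wedge\mathrm{app}(\bar s,x,z_1)\wedge\mathrm{app}(\bar t,x,z_2),$$
$$g(z)=\mathsf{tag}(z,\star)\wedge\exists w\,\big(\mathsf{tag}(z,w)\wedge\mathrm{app}(\star,0,w)\big)\wedge\bigwedge_{i\in\Sigma}\big(\mathrm{app}(i,z,y_i)\wedge e(y_i,y_i)\big).$$
The ABox contains $\mathcal A_T$. For each $\tau\in\Gamma$, it also asserts, through fresh ports,
$$\mathrm{app}(\star,0,\tau),\qquad\mathrm{app}(0,\tau,\tau),\qquad\mathrm{app}(\star,\tau,0),\qquad\mathrm{app}(\star,\tau,1).$$

In a model $\mathcal I$, let $C=\{w\mid\mathrm{app}(\star,0,w)\}$, so that $\Gamma\subseteq C$. The relation $e(\mathcal I)$ contains the diagonal of $G$. By the last row of $T$, it also contains $G\times C$, as well as $(\tau,0)$ and $(\tau,1)$ for each $\tau\in G\cap\Gamma$. Hence
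$$\#e\ \ge\ |G|\,|\Gamma|+|G\setminus\Gamma|+2|G\cap\Gamma|\ =\ \alpha|G|+|G\cap\Gamma|.$$

Suppose $\#e=\alpha|G|$ with $2\le|G|<\infty$. Then $G\cap\Gamma=\emptyset$, and $e(\mathcal I)$ consists exactly of $G\times\Gamma$ and the diagonal of $G$. Since it contains $G\times C$, we get $C=\Gamma$.

For each $z\in G$, fix a match of $g$ and put $i(z)=y_i$. This element lies in $G$ because $e(y_i,y_i)$ holds, so we obtain an algebra on $G$. Each $z\in G$ is tagged by some $\tau\in\Gamma$. For every equation of $\tau$, the values of its two sides at $z$ form a pair in $e(\mathcal I)\cap G^2$, and are therefore equal. So $|G|\in Y$.

Conversely, take the standard encoding of a model of size $n$ and add the ABox. Tag each element of the algebra with $\star$ and with one disjunct it satisfies. Then $G$ is the algebra, and $e(\mathcal I)$ is the union of $G\times\Gamma$ and the diagonal of $G$. The counts are $(n,\alpha n)$. ∎

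## 6 The case of $\mathcal{ALCF}$

The constructions of Section 5 control a spectrum only at selected numbers. With disjunction and functionality we can control it everywhere.

**Theorem 11.** *A set $X\subseteq\{2,3,\dots\}$ is a first-order spectrum iff, for some $c\ge3$, the set*
$$[\![5,\infty]\!]\setminus\{n^c\mid n\ge2,\ n\notin X\}$$
*is the spectrum of a CCQ on an $\mathcal{ALCF}$ KB. The query can be chosen connected and with two counting variables.*

We prove one lemma for each direction.

**Lemma 12.** *For every light $Y$, there are an $\mathcal{ALCF}$ KB and a connected CCQ with two counting variables whose spectrum is $[\![5,\infty]\!]\setminus\{(m+1)^2\mid m\ge2,\ m\notin Y\}$. They can be computed from a machine for $Y$ and its time bound.*

*Proof.* Let $Y=\mathrm{spec}(\theta)$. Add a constant $2$ and function symbols $\mathit{in},\mathit{mode},f_1,f_2$. Call a partial algebra *admissible* if $\mathit{in}(0)=\mathit{in}(1)=0$ and $\mathit{in}(2)=f_2(0)=1$. Let $U(z)$ be the equation $\mathit{in}(z)=0$. For $j=1,2$, put
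$$A_j(z)=U(z)\wedge\Big[\big(\mathit{mode}(0)=0\wedge\theta(z)\wedge\bigwedge_fU(f(z))\big)\vee\big(\mathit{mode}(0)=1\wedge f_j(z)=0\big)\Big],$$
where $f$ ranges over the function symbols of $\theta$. Let $\eta(z_1,z_2)$ be the positive formula
$$\big(U(z_1)\wedge U(z_2)\big)\vee\big(A_1(z_1)\wedge z_2=2\big)\vee\big(z_1=2\wedge A_2(z_2)\big)\vee\big(z_1=2\wedge z_2=2\big).$$

In an admissible partial algebra, $m=|U|\ge2$, and $\eta$ holds of exactly
$$m^2+|A_1|+|A_2|+1$$
pairs. Infinite $m$ gives $\infty$. For finite $m$, the count lies between $m^2+1$ and $(m+1)^2$.

With $\mathit{mode}(0)=1$, the sets $A_1\subseteq U$ and $A_2\subseteq U\setminus\{0\}$ are arbitrary. So every value in this range below $(m+1)^2$ occurs. The value $(m+1)^2$ occurs exactly when $\mathit{mode}(0)=0$ and $A_1=A_2=U$. This says that $U$ is a total algebra in the signature of $\theta$ satisfying $\forall x\,\theta$, which is possible iff $m\in Y$. The counts of $\eta$ thus form the required set.

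It remains to express $\eta$ by a CCQ. The TBox declares $\mathsf{idx}$, $\mathsf{val}$ and all $\mathsf{col}_j$ functional. It also contains
$$\top\sqsubseteq\forall\mathsf{own}.\bigsqcup_iP_i,\qquad\top\sqsubseteq{\le}1\,\mathsf{own}.P_i,\qquad\top\sqsubseteq\forall\mathsf{row}.\bigsqcup_\tau R_\tau,\qquad\top\sqsubseteq{\le}1\,\mathsf{row}.R_\tau,$$
where $i\in\Sigma$ and $\tau$ ranges over the row individuals of $T_\eta$. Put
$$D(x)=\bigwedge_{i\in\Sigma}\exists p\,\big(\mathsf{own}(x,p)\wedge P_i(p)\wedge\mathsf{idx}(p,i)\big)\wedge\mathrm{app}(\mathrm{id},x,x)\wedge\bigwedge_{c\in\{0,1,2\}}\mathrm{app}(c,x,c).$$
The ABox contains $\mathcal A_{T_\eta}$ and the assertions $R_\tau(\tau)$. It names one port for each constant and each $i\in\Sigma$. On these ports it asserts $D(0)$, $D(1)$, $D(2)$ and the admissibility equations. The query is $\hat\eta_D$, which is connected.

In any model, the $\mathsf{row}$-successors of $0$ are the named rows, so the table is exact. An element satisfying $D$ has no ports besides those required by $D$. So it has one port per index, each with at most one value. Hence $D(\mathcal I)$ is an admissible partial algebra, and Observation 5 applies. Conversely, the standard encoding of any admissible partial algebra extends to a model in which $D$ defines that algebra. ∎

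The next lemma identifies elements with equal neighbourhoods, in the spirit of Bienvenu, Manière, and Thomazo (2022). Here the count must be preserved exactly.

**Lemma 13.** *From an $\mathcal{ALCF}$ KB $\mathcal K$ and a CCQ $q$, one can compute a polynomial $P$ such that every finite $n\in\mathsf{Sp}_{\mathcal K}(q)$ is attained in a model with at most $P(n)$ elements. In particular, the spectrum is in NE.*

*Proof.* Let $q$ have at most $\ell\ge1$ variables, and let $\mathcal I$ be a model with count $n$. Let $W$ be a nonempty set of size $O(n+1)$ containing the individuals and one match for each counted tuple. For each element $d$, choose witnesses for the existential restrictions in its type. List them without repetition as $w_1(d),w_2(d),\dots$.

We define *$k$-views* by induction. Every view of $d\in W$ is $d$ itself. For $d\notin W$, the $0$-view is the type of $d$. The $(k+1)$-view also records, for each $j$, the roles from $d$ to $w_j(d)$ and the $k$-view of $w_j(d)$. There are polynomially many $\ell$-views. For $d\notin W$, let $[d]$ be a fixed representative of its $\ell$-view.

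A *node* consists of a counter modulo $\ell+1$ and a sequence $d_0\,j_1\,d_1\cdots j_k\,d_k$ with $1\le k\le\ell$. Here $d_0$ is a representative or lies in $W$, and $d_i=[w_{j_i}(d_{i-1})]$ with $w_{j_i}(d_{i-1})\notin W$. This node *stands for* $d_k$, and an element of $W$ stands for itself.

Let $\mathcal J$ consist of the restriction of $\mathcal I$ to $W$ and of all nodes, each with the concept names of the element it stands for. If $u$ stands for $d$, then for each $j$ we copy the roles from $d$ to $w_j(d)$ onto an edge from $u$ to

- $w_j(d)$, if this element is in $W$;
- otherwise, for $u\in W$, the node $u\,j\,[w_j(u)]$ with counter $0$;
- otherwise, the node obtained from $u$ by incrementing the counter, appending $j\,[w_j(d)]$, and dropping the first step if there are now more than $\ell$.

The successors of $u$ correspond injectively to successors of $d$ with the same types and roles, and they include all chosen witnesses. As $\mathcal K$ has no inverse roles, $\mathcal J\models\mathcal K$. Moreover, $\mathcal J$ has polynomial size and $q(\mathcal I)\subseteq q(\mathcal J)$.

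For the reverse inclusion, take a match in $\mathcal J$ and a connected component of the nodes in its image. The component has at most $\ell$ nodes, and each edge increments the counter modulo $\ell+1$. So its nodes can be given levels in $\{1,\dots,\ell\}$, starting from $1$, that increase by one along each edge.

A node $d_0\cdots j_kd_k$ of level $\lambda$ has $k\ge\lambda$, and its entry $d_{k-\lambda}$ is an element $d$ common to the whole component. Indeed, both facts propagate from a node of level $1$ along edges in either direction. Map this node to
$$w_{j_k}(\cdots w_{j_{k-\lambda+1}}(d)\cdots).$$
By induction on $\lambda$, this element is defined, lies outside $W$, and has the same $(\ell+1-\lambda)$-view as $d_k$.

The map therefore preserves concept names, edges between nodes and edges into $W$. An edge from $u\in W$ leads to a node $u\,j\,[w_j(u)]$. That node has level $1$ and is mapped to $w_j(u)$, so this edge is preserved too.

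Doing this for each component gives a match in $\mathcal I$. It agrees with the original match on the variables sent to $W$, and sends all others outside $W$. Since all tuples of $q(\mathcal I)$ lie in $W$, the two matches count the same tuple. ∎

*Proof of Theorem 11.* Let $X$ be a first-order spectrum. Then $n\in X$ can be verified nondeterministically in time polynomial in the value $n$. For a large enough $b\ge2$, the set
$$Y=\{m\ge2\mid m+1\text{ is not of the form }n^b\text{ with }n\notin X\}$$
is light. Lemma 12 gives the required spectrum, with $c=2b$.

Conversely, suppose the set in the theorem is a spectrum. A number $n\ge2$ is in $X$ iff $n^c$ is in this spectrum. By Lemma 13, $X$ is in NE, so it is a first-order spectrum. ∎

**Corollary 14.** *Given an $\mathcal{ALCF}$ KB and a CCQ, it is $\Pi^0_1$-complete to decide whether the spectrum has no gap, and $\Sigma^0_2$-complete to decide whether it is ultimately periodic. Both lower bounds hold for connected queries with two counting variables.*

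*Proof.* Membership of a natural number in the spectrum is decidable by Lemma 13, which gives the upper bounds.

Given a deterministic machine $M$, let $Y$ contain those $m\ge2$ such that $M$ does not print at step $\lfloor\log_2m\rfloor$. This set is light, with a computable time bound. The spectrum given by Lemma 12 has no gap iff $M$ never prints. Its gaps are squares, so it is ultimately periodic iff it has finitely many gaps, that is, iff $M$ prints finitely often. These two properties of $M$ are $\Pi^0_1$-complete and $\Sigma^0_2$-complete, respectively. ∎

## 7 Conclusion

Spectra of arbitrary CCQs cannot be represented effectively, and restricting the ontology language does not help. Restricting the number of counting variables does. On $\mathcal{ALCIF}$ KBs, one counting variable always gives an ultimately periodic set. Without functionality, two give a finite union of quadratic value sets. In each case, one more variable allows spectra outside NP.

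Theorems 1 and 2 show that finite representations exist, but give no algorithm to compute them. For the representation of Theorem 2, we only obtain membership in NP. A polynomial-time test would in particular recognize the sums of two positive squares, for which we know of no such algorithm.
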